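\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf Exact disturbance threshold for regularized quasi-continuous sliding mode control of the double integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}

\maketitle \thispagestyle{empty} \pagestyle{empty}

\begin{abstract}
Ruderman and Efimov showed that their regularized quasi-continuous control of the double integrator is strongly integral input-to-state stable (iISS) if the gain satisfies $\gamma>\max\{4,2D+4\sqrt2D^{1.5}\}$ and the disturbance bound $D$ is sufficiently small. We prove that the necessary and sufficient condition is $\gamma>D$. For the vector version of the control, in every dimension $n\ge2$, it is $\gamma>\sqrt2D$. Both statements hold for any regularization width and for a class of schemes containing the two proposed by these authors. They come with a convergence time estimate of optimal order. In the scalar case, under a monotonicity condition met by both schemes, we also determine the least asymptotic gain from the disturbance to the output.
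\end{abstract}

\section{Introduction}
\label{sec:intro}

Sliding mode control rejects bounded matched disturbances by means of a discontinuity, which also causes chattering, see e.g.\ \cite{shtessel}. In quasi-continuous algorithms \cite{levant} the discontinuity is met only at the equilibrium. Ruderman and Efimov \cite{RE1} combined this idea with the nonlinear damping of \cite{ruderman} and obtained a non-overshooting finite-time controller with a single gain $\gamma$. For disturbances bounded by $D$, their analysis requires $\gamma>D^{1.5}+D+\frac12$. A condition of the same type appears for the modified law in the later work \cite{RE3}, where it is anticipated, without proof, that $\gamma>D$ is enough.

In \cite{RE2} the same authors removed the discontinuity by a regularization of width $\mu$. Their main result \cite[Theorem~3]{RE2} states that the closed loop is strongly iISS, in the sense of \cite{CAI}, if
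\begin{equation}\label{eq:old}
\gamma>\max\{4,\;2D+4\sqrt2D^{1.5}\}
\end{equation}
and if $D$ is sufficiently small for the chosen $\mu$. The second requirement is not quantified, so the theorem does not provide a gain for a given $D$. The residual error is estimated there from a linearized model, the analysis of a second scheme is omitted, and the convergence time is left open. We are not aware of a later improvement of this theorem.

Here we find the exact range of $D$. It is $D<\gamma$ for the scalar system and $D<\gamma/\sqrt2$ for its vector version, where a rotating disturbance can sustain a circular motion (Theorem~\ref{thm:main}). In this range, one inequality gives the ISS and iISS properties together with the convergence time. For the scalar system with a monotone restoring term we also compute the worst-case residual error (Theorem~\ref{thm:gain}). It is larger than the linearized value in \cite{RE2}.

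Several known tools enter the proofs. At large states we use a homogeneous approximation, cf.\ \cite{APA}. For $n\ge2$ the Lyapunov function is a vector form of the one in \cite{RE1}, whose derivative we bound without loss in the threshold; for $n=1$ we construct a different one. At small states we use the perturbed energy method for nonlinear damping \cite{HZ}, which leads to a dissipation inequality of the kind studied in \cite{CAI}. The first integral of a quadratically damped oscillator between two turning points is classical \cite{klotter,pandey}. The description of worst-case deviations by a limit cycle is known for linear oscillators, see e.g.\ \cite{aleksandrov}, and see \cite{ghisi} for sharp ultimate bounds in the linear case.

Section~\ref{sec:prelim} recalls the stability notions and a comparison lemma. The theorems are proved in section~\ref{sec:main} and compared numerically with the earlier estimates in section~\ref{sec:num}. Section~\ref{sec:concl} contains a summary and open questions.

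\subsection*{Problem statement}

For $x_1,x_2,d\in\mathbb{R}^n$ and $\gamma,\mu>0$, consider the closed loop
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\qquad
\dot x_2=-\frac{\gamma x_1+|x_2|x_2}{\mu\,\rho(|x_1|/\mu)}+d,
\end{equation}
with the state $x=(x_1,x_2)$ and a measurable, essentially bounded disturbance $d$. The following is assumed throughout.

\begin{assum}\label{as:rho}
The function $\rho:\mathbb{R}_+\to(0,\infty)$ is locally Lipschitz, $\rho(r)\ge r$ for all $r$, and $\rho(r)/r\to1$ as $r\to\infty$.
\end{assum}

The two schemes of \cite{RE2} correspond to $n=1$ and
\[
\rho_{\max}(r)=\max\{1,r\},\qquad \rho_{\rm add}(r)=1+r,
\]
and \eqref{eq:old} concerns the first one. The control of \cite{RE1} has $|x_1|$ as the denominator in \eqref{eq:sys}. We ask for which $D$ the system \eqref{eq:sys} is strongly iISS, how fast it converges, and which error remains.

\subsection*{Notation}
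\begin{itemize}
\item $\mathbb{R}_+=[0,\infty)$, $r_+=\max\{r,0\}$, $|\cdot|$ is the Euclidean norm, and $\|d\|_\infty=\operatorname{ess\,sup}_{t\ge0}|d(t)|$.
\item $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions \cite{sontag}.
\item We put $g(r)=r/\rho(r)$, $\delta=D/\gamma$, and
\[
\delta_1=1,\qquad \delta_n=1/\sqrt2\quad\text{for }n\ge2 .
\]
\item The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\rho$, $n$ and $\delta$. We write $f_1\asymp f_2$ if $cf_2\le f_1\le Cf_2$.
\item Differential inequalities hold almost everywhere in time.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We use the following notions, cf.\ \cite{sontag,CAI,RE2}.

\begin{defin}
The system \eqref{eq:sys} is \emph{input-to-state stable (ISS) with the bound $D$} if, for some $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$, all solutions with $\|d\|_\infty\le D$ obey
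\[
|x(t)|\le\beta(|x(0)|,t)+\chi(\|d\|_\infty),\qquad t\ge0 .
\]
\end{defin}

\begin{defin}
The system \eqref{eq:sys} is \emph{iISS} if, for some $\alpha\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$, all solutions obey
\[
\alpha(|x(t)|)\le\beta(|x(0)|,t)+\int_0^t\chi(|d(t')|)\,dt',\qquad t\ge0 .
\]
It is \emph{strongly iISS with the bound $D$} if, in addition, it is ISS with the bound $D$.
\end{defin}

Both estimates will be obtained from a standard comparison argument.

\begin{lemma}\label{lem:comp}
Let $f,\phi:\mathbb{R}_+\to\mathbb{R}_+$ be locally absolutely continuous with $f(0)\le\phi(0)$. Let $h\ge0$ be locally integrable, $b\ge0$, and $\alpha:\mathbb{R}_+\to\mathbb{R}_+$ nondecreasing. Suppose that $\dot\phi\ge-\alpha(\phi)$, and that $\dot f\le-\alpha(f)+h$ whenever $f>b$. Then $f(t)\le\phi(t)+b+\int_0^th$ for all $t\ge0$.
\end{lemma}
\begin{proof}
The difference $f-\phi-b-\int_0^th$ is initially nonpositive. Where it is positive, its derivative is at most $\alpha(\phi)-\alpha(f)\le0$.
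\end{proof}

\section{Main results}
\label{sec:main}

The change of variables
\begin{equation}\label{eq:scale}
y=\frac{x_1}{\mu},\quad v=\frac{x_2}{\sqrt{\gamma\mu}},\quad w=\frac d\gamma,\quad \tau=t\sqrt{\frac\gamma\mu}
\end{equation}
transforms \eqref{eq:sys} into
\begin{equation}\label{eq:norm}
\dot y=v,\qquad \dot v=-\frac{y+|v|v}{\rho}+w,
\end{equation}
where $\rho=\rho(|y|)$ and the dot now stands for $d/d\tau$. Thus the parameters affect stability only through the ratio $\delta$. We measure the state by
\[
N(x)=|x_2|+\frac{\sqrt\gamma\,|x_1|}{\sqrt{\mu+|x_1|}},\qquad
\mathcal N=|v|+\frac{|y|}{\sqrt{1+|y|}},
\]
so that $N=\sqrt{\gamma\mu}\,\mathcal N$. The initial values are $N_0$ and $\mathcal N_0$.

The energy of \eqref{eq:norm} and its derivative are
\begin{equation}\label{eq:E}
E=\frac{|v|^2}2+\int_0^{|y|}g(r)\,dr,\qquad
\dot E=-\frac{|v|^3}{\rho}+v^\top w .
\end{equation}
Assumption~\ref{as:rho} gives $\rho\asymp1+|y|$, and therefore
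\begin{equation}\label{eq:Ebounds}
\begin{gathered}
E\asymp\mathcal N^2\asymp|v|^2+|y|^2/\rho,\qquad \rho\le C(1+E),\\
|y|\le C\sqrt{E(1+E)},\qquad |y^\top v|\le CE\sqrt{1+E}.
\end{gathered}
\end{equation}
Since $\dot E\le\sqrt{2E}\,|w|$, solutions exist for all $\tau\ge0$. We construct one Lyapunov function for large states and another for small inputs, and then combine the two.

\subsection{Far from the origin}

Let $\delta<\delta_n$. Choose numbers $k,m,\nu>0$ and a compact set $\Lambda$ as follows:
\[
\begin{array}{c|cccc}
 & k & m & \nu & \Lambda\\ \hline
n=1 & \sqrt{1-\delta} & k^2/2 & k^3/2 & [k,2]\\
n\ge2 & 1/\sqrt2 & 3/4 & (k-\delta)/2 & \{k\}
\end{array}
\]
With $R=\sqrt{1+|y|^2}$, define
\begin{equation}\label{eq:V}
V=\min_{\lambda\in\Lambda}V_\lambda,\qquad
V_\lambda=mR+\frac12\Bigl|v+\lambda\frac{y}{\sqrt R}\Bigr|^2 .
\end{equation}
For $n=1$ the square vanishes on a whole range of velocities directed towards the origin. In that range the disturbance has no effect on $\dot V$.

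Introduce $\theta=y/R$, $\xi=v/\sqrt R$ and $\ell=R/\rho$. Then
\begin{gather*}
\dot R=\sqrt R\,\theta^\top\xi,\qquad \dot v=-\ell(\theta+|\xi|\xi)+w,\\
\frac{d}{d\tau}\frac y{\sqrt R}=\xi-\frac12(\theta^\top\xi)\theta ,
\end{gather*}
which gives
\begin{equation}\label{eq:dV}
\dot V_\lambda\le\sqrt R\,\bigl(\Phi+|\xi+\lambda\theta|\,(|w|-\delta)_+\bigr),
\end{equation}
where
\begin{align*}
\Phi={}&m\,\theta^\top\xi+\delta|\xi+\lambda\theta|\\
&+(\xi+\lambda\theta)^\top\Bigl(\lambda\xi-\frac\lambda2(\theta^\top\xi)\theta-\ell(\theta+|\xi|\xi)\Bigr).
\end{align*}
Both $|\theta|$ and $\ell$ tend to $1$ as $|y|\to\infty$. The thresholds $\delta_n$ come from the following inequality for this limit.

\begin{lemma}\label{lem:alg}
Let $|\theta|=\ell=1$ and $\xi\in\mathbb{R}^n$, and let $\lambda$ minimize $|\xi+\lambda\theta|$ over $\Lambda$. Then $\Phi\le-\nu$.
\end{lemma}
\begin{proof}
First let $n=1$. By symmetry we may take $\theta=1$, so
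\[
\Phi=m\xi+(\xi+\lambda)\Bigl(\frac{\lambda\xi}2-1-|\xi|\xi\Bigr)+\delta|\xi+\lambda| .
\]
If $\xi\ge-k$, then $\lambda=k$ and $k\xi/2-|\xi|\xi\le k^2/2$. Since $1-\delta=k^2$, we get
\[
\Phi\le m\xi-\frac{k^2}2(\xi+k)=-\nu .
\]
If $-2\le\xi\le-k$, then $\lambda=-\xi$ and $\Phi=m\xi\le-\nu$. If $\xi\le-2$, then $\lambda=2$ and $\xi^2+\xi\ge2$, so
\[
\Phi=m\xi-|\xi+2|\,(\xi^2+\xi-1-\delta)\le m\xi\le-\nu .
\]

Now let $n\ge2$. Put $\sigma=|\xi|$, $\eta=\theta^\top\xi$ and $h=|\xi+k\theta|$, so that $h^2=\sigma^2+2k\eta+k^2$. Expanding $\Phi$ and using $m+k^2/2=1$, we find
\[
\Phi=-\sigma^3+k\Bigl(\sigma^2-\frac{\eta^2}2-\sigma\eta-1\Bigr)+\delta h .
\]
Moreover, $\delta h\le\frac\delta2(1+h^2)\le\frac k2(1+h^2)-\nu$. With $k^2=\frac12$ this yields
\begin{align*}
\Phi+\nu&\le-\sigma^3+\frac{3k}2\sigma^2-\frac k4-\frac k2\eta^2-k\eta(\sigma-k)\\
&=-\sigma(\sigma-k)^2-\frac k2(\eta+\sigma-k)^2\le0 .
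\end{align*}
\end{proof}

\begin{lemma}\label{lem:Q}
Let $\delta<\delta_n$. The function $Q=\sqrt V$ is locally Lipschitz and $Q\asymp1+\mathcal N$. There is $Q_*>0$, depending only on $\rho$, $n$ and $\delta$, such that every solution of \eqref{eq:norm} satisfies
\[
\dot Q\le-c+(|w|-\delta)_+\qquad\text{whenever }Q>Q_* .
\]
\end{lemma}
\begin{proof}
The functions $V_\lambda\ge m$ are locally Lipschitz uniformly in $\lambda$, and $V\asymp R+|v|^2\asymp1+\mathcal N^2$. This gives the first claim.

Take an instant at which \eqref{eq:norm} holds and $V$ is differentiable along the solution, and fix a minimizing $\lambda$. The nonnegative function $V_\lambda-V$ vanishes at this instant, so $\dot V=\dot V_\lambda$. By \eqref{eq:dV},
\begin{equation}\label{eq:dQ}
\dot Q\le\frac{\Phi}{2\sqrt{m+|\xi+\lambda\theta|^2/2}}+(|w|-\delta)_+ .
\end{equation}
Since $|\theta|\le1$ and $\ell\asymp1$, we have $\Phi\le-c|\xi|^3+C(1+|\xi|^2)$. Hence there is $L$ such that the fraction in \eqref{eq:dQ} is at most $-1$ for $|\xi|\ge L$.

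It remains to show that $\Phi\le-\nu/2$ if $|\xi|\le L$ and $Q$ is large. Otherwise there are states with $|\xi|\le L$, $\Phi>-\nu/2$ and $Q\to\infty$. Along them $R\to\infty$, so a subsequence of $(\theta,\xi,\lambda,\ell)$ converges to a point with $|\theta|=\ell=1$. The limit of the minimizers $\lambda$ is again a minimizer, and $\Phi$ is continuous. This contradicts Lemma~\ref{lem:alg}.
\end{proof}

\subsection{Near the origin and for small inputs}

The damping degenerates at the origin, which is reflected in the quadratic rate below.

\begin{lemma}\label{lem:U}
There are a locally Lipschitz function $U\asymp\mathcal N$ and constants $c_0,C_0>0$ such that every solution of \eqref{eq:norm} satisfies
\begin{equation}\label{eq:dU}
\dot U\le-c_0\min\{U^2,1\}+C_0|w| .
\end{equation}
\end{lemma}
\begin{proof}
For a small $\epsilon>0$, set
\[
U=\sqrt E+\epsilon\frac{y^\top v}{1+E},\qquad
q=\frac1{2\sqrt E}-\epsilon\frac{y^\top v}{(1+E)^2}.
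\]
The function $U$ is locally Lipschitz because $|\nabla E|\le C\sqrt E$. By \eqref{eq:Ebounds}, for all small $\epsilon$ we have $U\asymp\sqrt E$ and $\frac14\le q\sqrt E\le1$. For $E>0$,
\[
\dot U=q\dot E+\frac{\epsilon}{1+E}\Bigl(|v|^2-\frac{|y|^2}\rho-\frac{|v|\,y^\top v}\rho+y^\top w\Bigr).
\]
Put $\zeta=|v|/\sqrt E$. From $|y|\le\rho$, \eqref{eq:E} and \eqref{eq:Ebounds} we obtain
\[
\dot U\le\frac E{1+E}\bigl(-c_1\zeta^3+3\epsilon\zeta^2-c_2\epsilon\bigr)+C|w|,
\]
where $c_1,c_2>0$ do not depend on $\epsilon$. Since $3\epsilon\zeta^2-c_1\zeta^3\le4\epsilon^3/c_1^2$, the bracket is at most $-c_2\epsilon/2$ for small $\epsilon$. This proves \eqref{eq:dU} for $E>0$. At $E=0$ the function $U$ is minimal, so $\dot U=0$ whenever it exists.
\end{proof}

\subsection{Strong iISS of \eqref{eq:sys}}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:rho} hold and $\gamma,\mu,D>0$. The system \eqref{eq:sys} is strongly iISS with the bound $D$ if and only if
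\begin{equation}\label{eq:new}
\gamma>D\quad(n=1),\qquad \gamma>\sqrt2\,D\quad(n\ge2).
\end{equation}
Under \eqref{eq:new} there are $c,C>0$, depending only on $\rho$, $n$ and $D/\gamma$, such that
\begin{align}
N(x(t))\le C\Bigl[&(N_0-c\gamma t)_++\frac{\mu N_0}{\mu+N_0t}+\sqrt{\mu S}\nonumber\\
&+\int_0^t\bigl(|d(t')|-S\bigr)_+\,dt'\Bigr]\label{eq:est}
\end{align}
for all $t\ge0$, all $S\in[0,D]$, all initial states and all disturbances, including those which exceed $D$.
\end{theorem}
\begin{proof}
\emph{Necessity.} For every $r>0$ we give a solution of \eqref{eq:norm} with $|y|\equiv r$ and $\|w\|_\infty\le\delta_n$. For $n=1$, take $y\equiv r$ and $w\equiv g(r)\le1$. For $n\ge2$, let $\omega=(2\rho(r))^{-1/2}$ and
\begin{align*}
e_r&=(\cos\omega\tau,\ \sin\omega\tau,\ 0,\dots,0)^\top,\\
e_\varphi&=(-\sin\omega\tau,\ \cos\omega\tau,\ 0,\dots,0)^\top.
\end{align*}
Then $y=re_r$, $v=r\omega e_\varphi$ solves \eqref{eq:norm} for
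\[
w=\frac{g(r)}2\,e_r+\frac{g(r)^2}2\,e_\varphi,\qquad |w|\le\frac1{\sqrt2}.
\]
If the system were ISS with a bound $D\ge\delta_n\gamma$, letting $t\to\infty$ would give $\mu r\le\chi(D)$ for all $r$, which is impossible.

\emph{Proof of \eqref{eq:est}.} Let $s=S/\gamma\le\delta<\delta_n$ and $h=(|w|-s)_+$. By \eqref{eq:scale}, the claim is equivalent to
\begin{equation}\label{eq:estn}
\mathcal N\le C\Bigl[(\mathcal N_0-c\tau)_++\frac{\mathcal N_0}{1+\mathcal N_0\tau}+\sqrt s+\int_0^\tau h\Bigr].
\end{equation}
Put $c_3=c_0/2$ and $s_0=c_3/C_0$.

Suppose first that $s>s_0$. Since $(|w|-\delta)_+\le h$, Lemmas~\ref{lem:comp} and~\ref{lem:Q} give
\[
Q(\tau)\le(Q(0)-c\tau)_++Q_*+\int_0^\tau h .
\]
This implies \eqref{eq:estn}, because $Q\asymp1+\mathcal N$ and $1\le\sqrt{s/s_0}$.

Suppose now that $s\le s_0$. From \eqref{eq:dU} and $|w|\le s+h$,
\[
\dot U\le-c_3\min\{U^2,1\}+C_0h\quad\text{whenever }U>\sqrt{s/s_0}.
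\]
Lemma~\ref{lem:comp} gives $U\le\phi+\sqrt{s/s_0}+C_0\int_0^\tau h$, where $\phi$ solves $\dot\phi=-c_3\min\{\phi^2,1\}$ with $\phi(0)=U_0:=U(0)$. If $U_0\le1$, then $\phi=U_0/(1+c_3U_0\tau)$. If $U_0>1$, then $\phi$ reaches $1$ before the time $U_0/c_3$. In that case $\phi\le(1+c_3\tau/2)^{-1}$ for $\tau\ge2U_0/c_3$, while $\phi\le U_0\le2(U_0-c_3\tau/4)$ for smaller $\tau$. In all cases
\[
\phi\le2\Bigl(U_0-\frac{c_3\tau}4\Bigr)_++\frac{CU_0}{1+U_0\tau},
\]
and \eqref{eq:estn} follows from $U\asymp\mathcal N$.

\emph{Sufficiency.} The function $N$ is continuous, positive definite and radially unbounded, so it lies between two $\mathcal K_\infty$ functions of $|x|$. The first two terms in \eqref{eq:est} form a $\mathcal{KL}$ function of $(N_0,t)$. Hence $S=0$ gives iISS, and $S=\|d\|_\infty\le D$ gives ISS with the bound $D$.
\end{proof}

For $\|d\|_\infty\le D$, the estimate \eqref{eq:est} describes two phases. By the time $N_0/(c\gamma)+\sqrt{\mu/\gamma}$, the solution has entered a region $|x_1|\le C\mu$, $|x_2|\le C\sqrt{\gamma\mu}$, and it stays there. The remaining transient of $N$ is at most $C\mu/t$.

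\begin{rem}\label{rem:orders}
The first three terms in \eqref{eq:est} are of optimal order. For $w=0$, $v(0)=0$ and $|y(0)|\ge1$, \eqref{eq:E} gives $|v|^2\le2|y(0)|$. Thus $|y|\ge|y(0)|/2$ up to the time $\sqrt{|y(0)|/8}\asymp\mathcal N_0$. Next, for $w=0$ we have $\dot E\ge-CE^{3/2}$, so every solution obeys $\mathcal N\ge c\mathcal N_0/(1+\mathcal N_0\tau)$. Finally, the oscillation $r\sin(\tau/\sqrt{\rho(0)})$ along a fixed axis solves \eqref{eq:norm} with $\|w\|_\infty=O(r^2)$ as $r\to0$.
\end{rem}

Lemma~\ref{lem:alg} also gives the exact gain condition for the control of \cite{RE1}.

\begin{cor}\label{cor:unreg}
Replace the denominator in \eqref{eq:sys} by $|x_1|$. Under \eqref{eq:new}, every solution with $x_1(0)\ne0$ and $\|d\|_\infty\le D$ reaches $x=0$ by the time
\[
C\bigl(|x_2(0)|+\sqrt{\gamma|x_1(0)|}\bigr)/\gamma,
\]
and $x_1\ne0$ until it does so. If \eqref{eq:new} fails, some such solution has constant $|x_1|$.
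\end{cor}
\begin{proof}
Use \eqref{eq:scale} with $\mu=1$ and \eqref{eq:V} with $R=|y|$. Now $|\theta|=\ell=1$, so the proof of Lemma~\ref{lem:Q} gives $\dot Q\le-c$ as long as $y\ne0$. The solution is therefore bounded, and $y\to0$ at a time not exceeding $Q(0)/c$. As in \cite{RE1}, the ratio $z=|v|^2/|y|$ is bounded, since $\dot z\le(4-z)|v|/|y|$. Hence $v\to0$ at the same time. For the last claim, use the solutions from the necessity proof with $\rho(r)=r$.
\end{proof}

\subsection{Residual error in the scalar case}

Let $n=1$ and let $g$ be nondecreasing, as it is for $\rho_{\max}$ and $\rho_{\rm add}$. Extend $\rho$ to an even and $g$ to an odd function on $\mathbb{R}$, and put
\[
P(y)=\int_0^y\frac{2\,dr}{\rho(r)},\qquad p=\mathrm e^{P},\qquad \psi=g\tanh P .
\]
Define $\Delta(0)=0$ and, for $a>0$,
\begin{equation}\label{eq:Delta}
\Delta(a)=\frac{\int_0^a\psi\cosh P\,dr}{\int_0^a\cosh P\,dr}
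=\frac{a\cosh P(a)}{2\int_0^a\cosh P\,dr}-\frac12 .
\end{equation}
The second form follows from $\psi\cosh P=\frac r2(\cosh P)'$. On $\mathbb{R}_+$ the function $\psi$ increases strictly from $0$ to $1$. Its weighted mean $\Delta$ is thus an increasing homeomorphism of $\mathbb{R}_+$ onto $[0,1)$, and
\begin{equation}\label{eq:asym}
\begin{gathered}
\Delta(r)<\psi(r)<g(r)\quad\text{for }r>0,\\
\psi(r)\sim\frac{2r^2}{\rho(0)^2},\quad \Delta(r)\sim\frac{2r^2}{3\rho(0)^2}\quad\text{as }r\to0 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:gain}
Let Assumption~\ref{as:rho} hold, let $g$ be nondecreasing, $n=1$ and $\gamma>D$. There are $c,C>0$, depending only on $\rho$ and $D/\gamma$, such that all solutions of \eqref{eq:sys} with $\|d\|_\infty\le S\le D$ satisfy, for $t\ge0$,
\begin{align}
|x_1(t)|\le{}&\mu\,\Delta^{-1}\Bigl(\frac S\gamma\Bigr)+\frac C\gamma(N_0-c\gamma t)_+^2\nonumber\\
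&+C\sqrt{\frac\mu\gamma}\;\frac{\mu N_0}{\mu+N_0t}.\label{eq:gain}
\end{align}
For each $S\in(0,\gamma)$, a square wave disturbance of amplitude $S$ admits a periodic solution with $\max|x_1|=\mu\Delta^{-1}(S/\gamma)$. Hence the first term of \eqref{eq:gain} is the least asymptotic gain from $d$ to $x_1$.
\end{theorem}
\begin{proof}
Let $s=S/\gamma$ and $a=\Delta^{-1}(s)$. We first show that for each $\mathcal N_1>0$,
\begin{equation}\label{eq:loc}
|y(\tau)|\le a+\frac{C\mathcal N_0}{1+\mathcal N_0\tau}\qquad\text{if }\mathcal N_0\le\mathcal N_1 .
\end{equation}
In Steps 1--3 the constants may depend on $\mathcal N_1$, but not on $s\in[0,\delta]$. By \eqref{eq:estn}, $|y|\le M$ for such a constant $M\ge\Delta^{-1}(\delta)$, and hence $|y|\le C\mathcal N$. For $s=0$, \eqref{eq:loc} follows from \eqref{eq:estn}, whose first term is at most $\mathcal N_0$ and vanishes for $\tau\ge\mathcal N_1/c$. So let $s>0$. We use freely the symmetry $(y,v,w)\mapsto-(y,v,w)$.

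\emph{Step 1: the extremal orbit.} Define
\[
F(y)=2\int_0^yp\,(g-s)\,dr,\qquad H=p(y)v^2+F(y).
\]
Direct computation, using $\Delta(a)=s$ for the second identity, gives
\begin{gather}
\dot H=2p\,v\,(w-s)\le0\qquad\text{for }v\ge0,\label{eq:dH}\\
F(r)-F(-r)=4\int_a^r(\psi-s)\cosh P .\label{eq:odd}
\end{gather}
Since $g$ is nondecreasing and $g(a)>s$, the function $F$ is first nonincreasing and then nondecreasing. Moreover, $F'<0$ on $(-\infty,0]$ and $F'>0$ on $[a,\infty)$. It follows that $F(a)=F(-a)>0$, that $F(y)<F(a)$ for $|y|<a$, and that $F(y)>F(a)$ for $|y|>a$.

For $w=s$, the solution starting at $(-a,0)$ follows the arc $H=F(a)$, $v>0$. It reaches $(a,0)$ in finite time because $F'(\pm a)\ne0$. For $w=-s$ it returns along the symmetric arc. This is the periodic solution in the statement.

The orbit encloses the compact set $K=K^+\cup(-K^+)$, where $K^+=\{v\ge0,\ H\le F(a)\}$. This set is forward invariant for $|w|\le s$. Indeed, at a boundary point either $v\ne0$, or the point is $(\pm a,0)$, near which $\dot v$ has a strict sign. In both cases $v$ has a constant sign immediately afterwards, and \eqref{eq:dH} prevents an exit.

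As $|y|\le a$ on $K$, we only need to consider times before the solution enters $K$. At these times $v$ can vanish only where $|y|>a$. Near such a point $\dot v$ has the strict sign of $-y$. The zeros of $v$ are therefore isolated, and the signs of $y$ at consecutive zeros alternate. Denote the values of $|y|$ at these zeros by $A_0,A_1,\dots$; the list may be finite or empty.

\emph{Step 2: duration of a swing.} We claim that outside $K$ the velocity cannot stay positive longer than a constant $T$. By \eqref{eq:asym}, the function
\[
(r,\kappa)\mapsto\frac{g(r)-\Delta(r/\kappa)}{r}
\]
extends continuously to $[0,M]\times[\frac12,1]$ and is positive for $\kappa=1$. Fix $\kappa<1$ for which it is still positive on $[0,M]$. Since $s\le\Delta(r/\kappa)$ for $r\ge\kappa a$, we get
\begin{equation}\label{eq:margin}
g(r)-s\ge cr,\quad \pm F'(\pm r)\ge cr\quad\text{on }[\kappa a,M].
\end{equation}

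While $v>0$, the position passes at most once through each of the regions $y<-\kappa a$, $|y|\le\kappa a$ and $y>\kappa a$. In the middle one, \eqref{eq:margin} gives
\[
F(y)\le\max\{F(\kappa a),F(-\kappa a)\}\le F(a)-ca^2 .
\]
Together with $H>F(a)$ this yields $v\ge ca$, so the passage takes a bounded time. In the other two regions consider $Y=\int_0^y\sqrt p\,dr$, which satisfies $\ddot Y=\sqrt p\,(w-g)$. By \eqref{eq:margin}, the positive function $|Y|$ obeys $\frac{d^2}{d\tau^2}|Y|\le-c|Y|$ there. By Sturm comparison, this cannot last longer than $\pi/\sqrt c$. The claim follows.

\emph{Step 3: decay of the amplitudes.} Up to and including the first zero of $v$,
\begin{equation}\label{eq:first}
|y|\le a+C\mathcal N_0 .
\end{equation}
This is clear if $v(0)=0$, so let $v(0)>0$. Then $y\ge y(0)\ge-C\mathcal N_0$. If $y>a$, then \eqref{eq:margin}, \eqref{eq:dH} and $s<g(a)\le Ca$ give
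\[
c\,(y-a)\,y\le F(y)\le H|_{\tau=0}\le C\mathcal N_0(\mathcal N_0+a).
\]
Either $y\le\mathcal N_0+a$, or division by $y$ gives $y-a\le C\mathcal N_0$. This proves \eqref{eq:first}.

On a swing starting at $(-A_j,0)$, \eqref{eq:dH} and \eqref{eq:odd} give $F(y)\le F(-A_j)\le F(A_j)$, so $|y|\le A_j$. For $r\in[a,M]$ we have $0<F'(r)\le Cr$ and, by \eqref{eq:asym},
\[
\psi(r)-s\ge\psi(r)-\Delta(r)\ge cr^2 .
\]
If the swing ends at $(A_{j+1},0)$, it follows that
\begin{align*}
CA_j(A_j-A_{j+1})&\ge F(A_j)-F(A_{j+1})\\
&\ge F(A_j)-F(-A_j)\ge cA_j^2(A_j-a).
\end{align*}
Thus $B_j=A_j-a>0$ satisfies $B_{j+1}\le B_j-cB_j^2$, and so $1/B_{j+1}\ge1/B_j+c$. With \eqref{eq:first} we obtain
\[
B_j\le\frac{C\mathcal N_0}{1+\mathcal N_0j}.
\]
By Step 2, $\tau\le T$ before the first zero, and $\tau\le(j+2)T$ on the swing that starts with amplitude $A_j$. Since $\mathcal N_0\le\mathcal N_1$, this proves \eqref{eq:loc}.

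\emph{Step 4: large initial states.} Let $\mathcal N_0>1$ and $\tau_1=\mathcal N_0/c$, with $c$ from \eqref{eq:estn}. That estimate shows that $\mathcal N\le C\mathcal N_0$ at all times, and that $\mathcal N(\tau_1)$ is bounded by a constant $\mathcal N_1$ depending only on $\rho$ and $\delta$. For $\tau\le2\tau_1$,
\[
|y|\le C\mathcal N_0^2\le4C(\mathcal N_0-c\tau/4)^2 .
\]
For $\tau\ge2\tau_1$, we apply \eqref{eq:loc} from the time $\tau_1$ and get
\[
|y|\le a+\frac C{1+\tau}\le a+\frac{C\mathcal N_0}{1+\mathcal N_0\tau}.
\]
The case $\mathcal N_0\le1$ is covered by \eqref{eq:loc}. Returning to the original variables gives \eqref{eq:gain}.
\end{proof}

\subsection{Choice of the regularization}

For both schemes of \cite{RE2} the integral in \eqref{eq:Delta} is elementary. For $\rho_{\max}$ we have $p=\mathrm e^{2r}$ on $[0,1]$ and $p=\mathrm e^2r^2$ for $r\ge1$, so
\begin{equation}\label{eq:Dmax}
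\Delta(a)+\frac12=
\begin{cases}
a\coth2a, & a\le1,\\[1mm]
\dfrac{3(\mathrm e^4a^4+1)}{2\mathrm e^4a^4+(\mathrm e^4+3)a-6}, & a\ge1 .
\end{cases}
\end{equation}
For $\rho_{\rm add}$ we have $p=(1+r)^2$ on $\mathbb{R}_+$, so with $b=1+a$,
\begin{equation}\label{eq:Dadd}
\Delta(a)+\frac12=\frac{3(b^4+1)}{2(b^4+b^3+b^2+3b)} .
\end{equation}
As $\delta\to0$, the residual error $\mu\Delta^{-1}(\delta)$ is asymptotic to $\mu\sqrt{3\delta/2}$ for both schemes. As $\delta\to1$, it is of order $\mu(1-\delta)^{-1/3}$ for $\rho_{\max}$ and of order $\mu(1-\delta)^{-1}$ for $\rho_{\rm add}$. The first scheme is in fact the best one among those whose denominator never falls below $\mu$.

\begin{prop}
Let $n=1$. Among all $\rho\ge1$ that satisfy Assumption~\ref{as:rho} and have nondecreasing $g$, the function $\rho_{\max}$ minimizes $\Delta^{-1}(\delta)$ for every $\delta\in(0,1)$.
\end{prop}
\begin{proof}
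Since $(\ln\cosh P)'=2\tanh P/\rho$, \eqref{eq:Delta} can be written as
\[
\frac1{1+2\Delta(a)}=\frac1a\int_0^a\exp\Bigl(-\int_r^a\frac{2\tanh P}{\rho}\Bigr)dr .
\]
Decreasing $\rho$ increases $P$ and $\tanh P/\rho$ on $\mathbb{R}_+$, and hence increases $\Delta$. Every $\rho$ in the class satisfies $\rho\ge\rho_{\max}$.
\end{proof}

\begin{rem}
For $\rho_{\max}$, the linearization in \cite{RE2} leads to the value $\mu\sqrt\delta$, which is given there as an upper bound on the residual error. It is not a worst-case bound for any $\delta\in(0,1)$. Indeed, $\Delta(a)<2a^2/3$ for $0<a\le1$ by \eqref{eq:Dmax}, and $\Delta(a)<1\le a^2$ for $a\ge1$. Therefore $\Delta^{-1}(\delta)>\sqrt\delta$.
\end{rem}

\section{Numerical comparison}
\label{sec:num}

The numbers in this section are evaluated from the formulas above for $n=1$. For $D=1$, $10$ and $100$, the condition \eqref{eq:old} asks for gains above approximately $7.66$, $199$ and $5857$, in addition to its smallness requirement. By Theorem~\ref{thm:main}, any gains above $1$, $10$ and $100$ are sufficient. In particular, the case $\gamma=100$, $D=10$ simulated in \cite{RE2} violates \eqref{eq:old} but satisfies \eqref{eq:new}.

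Table~\ref{tab:err} compares the residual errors. For $\rho_{\max}$, the worst-case residual error is at most $\mu$ exactly when $D/\gamma\le\coth2-\frac12\approx0.537$.

\begin{table}[!h]
\caption{Residual output error divided by $\mu$}
\label{tab:err}
\centering
\begin{tabular}{l|cccc}
$D/\gamma$ & 0.01 & 0.1 & 0.5 & 0.9\\ \hline
linearized value of \cite{RE2} & 0.100 & 0.316 & 0.707 & 0.949\\
worst case for $\rho_{\max}$, \eqref{eq:Dmax} & 0.123 & 0.395 & 0.958 & 1.90\\
worst case for $\rho_{\rm add}$, \eqref{eq:Dadd} & 0.132 & 0.504 & 2.15 & 14.1
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

Under Assumption~\ref{as:rho}, the regularized closed loop is strongly iISS with the bound $D$ exactly when $\gamma>D$ in the scalar case and $\gamma>\sqrt2D$ in higher dimensions. The discontinuous control has the same thresholds for finite-time convergence, so regularization requires no additional gain. Its cost is a transient of order $\mu/t$ and a residual error proportional to $\mu$, which was computed exactly for scalar systems with a monotone restoring term. The least asymptotic gain for $n\ge2$ and the best constants in the transient terms remain open.

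\end{document}
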